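# Monotone circuits for relational preference optimization can require nearly quadratic size

Claude

*Autonomous unpublished manuscript*

**Abstract** In a relational conditional preference network (RCP-net), the preferred value for one object may depend on the most frequent value among related objects. Koriche (2012) showed that outcome optimization for a fixed acyclic RCP-net takes $O(n^2\log n)$ time on databases with $n$ objects per class. We prove that the exponent 2 cannot be lowered by compiling the database into a deterministic monotone circuit, even if the gates are arbitrary nondecreasing functions of two real numbers. For networks with one binary controllable attribute and one binary parent, we obtain a dichotomy. If the parent is a minimum or a maximum, or if its chain crosses at most one many-to-many relationship, then $O(n)$ gates suffice. If it is a mode, median or mean over a chain crossing two or more, then some databases require $n^{2-o(1)}$ gates. The lower bound is unconditional and survives approximation: for every $\varepsilon>0$ there is $\delta>0$ such that $n^{2-\varepsilon}$ gates can be needed to distinguish a share $1-n^{-\delta}$ of the related objects from a share $n^{-\delta}$.

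**Keywords** Conditional preferences · Relational networks · Preference optimization · Aggregation · Monotone real circuits

## 1 Introduction

A preference model defined over a database is useful only if its reasoning tasks scale with the number of objects. The RCP-nets of Koriche (2012) attach conditional preference tables to a relational schema, and summarize the values of related objects by aggregators. For acyclic networks, an optimal outcome is found by visiting the objects in turn and evaluating the parents of each. Since one evaluation may traverse the whole database, the total cost is quadratic.

Much of this work appears to be repeated. Suppose a studio prefers to promote an actor online when most people who have seen that actor are young:

$$\mathsf{Actor.Campaign}:\ \mathsf{online}\succ\mathsf{print}\ \mid\ \mathit{mode}(\mathsf{Actor.Cast.Movie.Audience.User.Age})=\mathsf{young}$$

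Actors who play in the same movie share its audience, so one would like to summarize each audience once. This works if the mode is replaced by a maximum. It also works if a viewer is counted once for every movie. In an RCP-net, however, a chain denotes a *set* of objects, and each viewer counts once. We ask whether some other way of sharing work avoids the quadratic cost.

We give the decision maker considerable freedom. The links between objects are known in advance and may be compiled, at no charge, into a circuit that reads the attribute values. Each gate may apply any nondecreasing function to two real numbers. Such circuits can express sums with nonnegative weights, minima, maxima, thresholds, sorting networks, and neural networks with nonnegative weights and nondecreasing activations.

Our main result is that the single rule above can require

$$n^2\big/2^{O(\sqrt{\log n}\,\log\log n)}$$

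gates. This remains true if the circuit only has to recognize almost unanimous audiences. We also determine exactly which chains and standard aggregators have this cost. The closest earlier bound that we know of is $\Omega(n^{3/2}/\log^2 n)$, for circuits that compute exact counts using additions alone (Find et al. 2016). Our bound allows nonlinear gates, one-bit answers and polynomially large approximation factors.

The proof has two parts. First, on suitably sparse inputs, every monotone gate is governed by a small set of variables. Second, there are databases in which any small set of viewers is useful to only a few actors, once a small fraction of the actor–viewer pairs has been discarded.

Section 2 collects two standard tools, and Sect. 3 defines the model. Section 4 gives the upper bounds, including the observation that ranking is linear in $n$. Section 5 proves the lower bound. Related work and open questions follow in Sects. 6 and 7.

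## 2 Preliminaries

We write $[M]=\{1,\dots,M\}$, and $\overline U$ for the complement of $U\subseteq[M]$.

*Hoeffding's inequality* (Hoeffding 1963). If $Y$ is a sum of $r$ independent variables with values in $[0,1]$ and $\delta>0$, then each of the events $Y\ge\mathbb E Y+\delta r$ and $Y\le\mathbb E Y-\delta r$ has probability at most $e^{-2\delta^2r}$.

*The skew set-pair inequality* (Frankl 1982). Let $A_1,\dots,A_r$ and $B_1,\dots,B_r$ be sets with at most $b$ elements each. If $A_i\cap B_i=\varnothing$ for all $i$, and $A_i\cap B_{i'}\ne\varnothing$ for all $i<i'$, then $r\le\binom{2b}{b}$.

## 3 Compiled RCP-nets

### 3.1 Language

We recall what we need from Koriche (2012). A *skeleton* $\kappa$ assigns a finite set of objects to each class of a schema, and a function to each reference. Its *size* is the largest number of objects in a class.

A *chain* $X.R=X_0.X_1\cdots X_k$ is a path through distinct classes. Each step is *forward*, if it follows a reference, or *backward*, if it follows the inverse of one. For an object $o$ of class $X_0$, let $S_o=[\![o.R]\!]_\kappa$ be the set of objects of class $X_k$ reached from $o$.

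A *term* $\gamma(X.R.A)$ applies an aggregator $\gamma$ to the values of the attribute $A$ on $S_o$. We consider the five aggregators named by Koriche: minimum, maximum, mode, median and mean. The mean is rounded to the nearest value of the domain. Ties are broken by a fixed priority, and empty sets receive a fixed default. On the domain $\{0,1\}$, the last three aggregators are thus majority votes.

An RCP-net gives each controllable attribute a set of parent terms, and a table mapping their values to a strict partial order on its domain. An outcome $I$ *dominates* $J$ if $J$ is obtained from $I$ by a nonempty sequence of flips, each worsening one ground attribute according to its table. Uncontrollable attributes are given and are never flipped. *Outcome optimization* asks for a completion of a partial outcome that no other completion dominates.

**Definition 1** An inner class of a chain is a *bridge* if the chain enters it by a backward step and leaves it by a forward step. A term is *tame* if its aggregator is the minimum or the maximum, or if its chain has at most one bridge.

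*Example 1* A bridge holds references to both of its neighbors, so it represents a many-to-many relationship. The chain $\mathsf{Movie.Audience.User}$ has one bridge. The chain $\mathsf{Actor.Cast.Movie.Audience.User}$ has two, namely $\mathsf{Cast}$ and $\mathsf{Audience}$.

Let $\tau=\gamma(X.R.A)$ be a term whose attribute $A$ is binary. We denote by $N_\tau$ the network with one controllable binary attribute $X.B$, distinct from $X_k.A$, with sole parent $\tau$ and table

$$1\succ0\mid\tau=1,\qquad 0\succ1\mid\tau=0 .$$

This network is tree-structured and star-ordered, with parent size one. We consider partial outcomes in which $A$ is known and $B$ is unknown. Such an outcome is identified with the set $U$ of objects having $A=1$. Its unique optimal completion sets each $o.B$ to the value of $\tau$ at $o$.

### 3.2 Circuits

We use the monotone real circuits of Pudlák (1997).

**Definition 2** A *monotone circuit* is an acyclic digraph whose nodes are inputs or gates. Inputs take values in $\{0,1\}$. Each gate has at most two predecessors and computes a real function that is nondecreasing in each argument. The value of a node $g$ when exactly the inputs in $U$ equal 1 is written $g(U)$.

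For a fixed skeleton, our circuits have one input for each object of $X_k$, and a designated node $f_o$ for each object $o$ of $X_0$.

**Definition 3** A circuit *optimizes* $N_\tau$ on $\kappa$ if $f_o(U)$ is the optimal value of $o.B$ for all $o$ and $U$. For $0<\eta<1/2$, it *detects $\eta$-landslides* if $f_o(U)>f_o(V)$ whenever

$$S_o\neq\varnothing,\qquad |U\cap S_o|\ge(1-\eta)|S_o|,\qquad |V\cap S_o|\le\eta|S_o| .$$

Let $\mathrm{cost}_\tau(n)$ be the least $L$ such that, on every skeleton of size at most $n$, some monotone circuit with at most $L$ gates optimizes $N_\tau$.

For the mode, median and mean, a circuit that optimizes $N_\tau$ detects $\eta$-landslides for every $\eta<1/2$. Treating each object separately, by summing over $S_o$ and applying a threshold, shows that $\mathrm{cost}_\tau(n)\le n^2$ for all five aggregators.

## 4 Preference reasoning

We first identify the cases in which the quadratic cost is avoidable. Throughout this section the schema and the network are fixed.

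### 4.1 Preference optimization

**Theorem 1** *If all parents in an acyclic RCP-net are tame, then outcome optimization takes $O(n)$ time on skeletons of size $n$. Moreover, $\mathrm{cost}_\tau(n)=O(n)$ for every tame term $\tau$ over a binary attribute.*

*Proof* The forward sweep algorithm (Koriche 2012, Theorem 2) processes the attributes with parents first. It therefore suffices to evaluate one tame term at all objects in $O(n)$ time.

For a maximum, traverse the chain from $X_k$ to $X_0$. Give each object the maximum of the values of its neighbors in the following class, ignoring neighbors that reach nothing. Each step involves at most $n$ adjacent pairs, and repeated values do not affect a maximum. Minima are treated in the same way.

Now suppose the chain has at most one bridge. It then consists of four possibly empty runs of steps: forward, backward, forward, backward. Let $Y,W,Y'$ be the classes ending the first three runs. Composing references gives functions on objects

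$$\alpha:X_0\to Y,\qquad \beta:W\to Y,\qquad \beta':W\to Y',\qquad \alpha':X_k\to Y' .$$

The set $Q$ of pairs $(\beta(w),\beta'(w))$ has at most $n$ elements, and radix sorting lists it without repetitions in linear time. The set $S_o$ is the *disjoint* union of the fibers $\alpha'^{-1}(y')$ with $(\alpha(o),y')\in Q$. Count the occurrences of each value in each fiber, and add these counts along the pairs of $Q$. The resulting counts determine the term at every object.

For a binary attribute, these computations use $O(n)$ maxima, minima, additions, constants and thresholds, all of which are monotone gates. □

### 4.2 Preference ranking

The ranking algorithm of Koriche (2012, Theorem 3) is also quadratic in $n$, because it evaluates a utility function on every outcome. Here no restriction on terms is needed to remove that cost. It is enough to apply the ordering argument of Boutilier et al. (2004) and to evaluate parents only on demand.

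**Theorem 2** *For any fixed acyclic RCP-net, a ranking of $m$ distinct outcomes that is consistent with dominance can be found in $O(mn)$ time.*

*Proof* List the $O(n)$ controllable ground attributes with parents first. Scan this list while maintaining an ordered partition of the outcomes into groups that agree so far. When a group disagrees on the current attribute, compute its common parent vector in $O(n)$ time. Split the group by value, and order the parts by a linear extension of the corresponding table entry. There are at most $m-1$ splits, so the total time is $O(mn)$.

Suppose that $I$ dominates $J$, and consider the earliest listed attribute that changes in a flip sequence from $I$ to $J$. Its parent vector is constant along the sequence. By transitivity, its value in $I$ is strictly preferred to its value in $J$. The two outcomes are therefore split at this attribute, with $I$ placed first. □

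## 5 Lower bounds

We now show that every term not covered by Theorem 1 is expensive. We begin with a property of all monotone circuits, then construct the skeletons, and finally combine the two.

### 5.1 Kernels of gates

A gate may depend on all the inputs. The next lemma shows that a few inputs explain its behavior when we compare an input having few ones with an input having few zeros, where "few" is measured locally.

**Lemma 1** *Let $s\ge2$ and $h=2^{5s}$. In any monotone circuit with inputs $[M]$, each node $g$ can be given a kernel $K_g\subseteq[M]$ of size at most $h$, with $K_g=\{j\}$ for the $j$th input, so that the following holds. Call a set thin if it has fewer than $s$ elements in every kernel. Then for all thin sets $U,V$ and all nodes $g$,*

$$g(U)>g(\overline V)\quad\Longrightarrow\quad U\cap V\cap K_g\ne\varnothing. \tag{1}$$

*Proof* We define the kernels in a topological order. We prove (1) for $g$ under the weaker assumption that $U$ and $V$ belong to the family $\mathcal Z_g$ of sets having fewer than $s$ elements in each kernel defined before $K_g$.

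For the $j$th input, the premise of (1) says that $j\in U$ and $j\in V$, as required.

Let $g$ be a gate, and let $K'$ be the union of the kernels of its predecessors. Call a pair $(U,V)\in\mathcal Z_g\times\mathcal Z_g$ *separated* if $g(U)>g(\overline V)$. For such a pair, monotonicity gives a predecessor $g'$ with $g'(U)>g'(\overline V)$. Since $\mathcal Z_g\subseteq\mathcal Z_{g'}$, the induction hypothesis shows that $K'$ meets $U\cap V$.

Let $K_g$ be an inclusion-minimal subset of $K'$ that meets $U\cap V$ for every separated pair. Then (1) holds, and it remains to bound $|K_g|$. Every member of $\mathcal Z_g$ has at most $2s-2$ elements in $K'$, and hence in $K_g$. By minimality, each $j\in K_g$ has a separated pair $(U_j,V_j)$ with

$$U_j\cap V_j\cap K_g=\{j\}.$$

Select elements of $K_g$ greedily. Among those remaining, choose $j$ with $g(U_j)$ largest, and then discard all elements of $U_j$, including $j$. This produces $j_1,\dots,j_r$ with $|K_g|\le(2s-2)r$. Put

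$$A_i=U_{j_i}\cap K_g,\qquad B_i=(V_{j_i}\cap K_g)\setminus\{j_i\}.$$

Then $A_i\cap B_i=\varnothing$. For $i<i'$ we have

$$g(U_{j_i})\ge g(U_{j_{i'}})>g(\overline{V_{j_{i'}}}),$$

so $(U_{j_i},V_{j_{i'}})$ is separated, and its two sets share an element of $K_g$. This element is not $j_{i'}$, which survived the removal of $U_{j_i}$. Hence $A_i\cap B_{i'}\neq\varnothing$.

The skew set-pair inequality gives $r\le2^{4s-4}$. Thus $|K_g|\le(2s-2)2^{4s-4}\le h$. □

### 5.2 Generating hard skeletons

Let $n$ and $s$ be integers with $s\ge s_0=10^5$ and $2s^2\le\ln n$. We make no attempt to optimize constants. Let $q$ be the power of two with $50s^2\le q<100s^2$, and set

$$h=2^{5s},\qquad \eta=n^{-2/s},\qquad \ell=\Big\lceil\frac{200\ln n}{s}\Big\rceil,\qquad M=\Big\lfloor\frac{n}{q^{2\ell}}\Big\rfloor .$$

We have $400s\le\ell\le201(\ln n)/s$ and $\ln q\le3\ln s$. Consequently,

$$q^{\ell}\le n^{603(\ln s)/s}\le n^{1/8},\qquad 2h\le e^{\ell},\qquad e^{2\ell}\le n^{1/4}\le M. \tag{2}$$

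We call the objects of the first class of a chain *rows*, and those of its last class *columns*.

**Lemma 2** *For every chain with at least two bridges, there is a skeleton of size at most $n$, with $M$ rows and $M$ columns, together with subsets $P_x\subseteq S_x$ indexed by the rows, such that:*

*(a) for every set $K$ of at most $h$ columns, fewer than $2h$ rows satisfy $|P_x\cap K|\ge s$;*

*(b) $\displaystyle\sum_x\big(\eta|S_x|-|S_x\setminus P_x|\big)\ge e^{-\ell}M^2$.*

*For fixed $s$, such a skeleton can be constructed in deterministic polynomial time.*

In the construction, a row reaches a column when the two have a common point in each of $\ell$ blocks. A typical reached column has *exactly one* common point with the row in about 58% of the blocks. On the other hand, whatever the row does on the points that several columns share, their unshared points keep the expected proportion below 40%. We let $P_x$ consist of the reached columns for which the proportion is at least one half.

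*Proof* Let $\Omega=[\ell]\times[q]\times[q]$, divided into blocks $\Omega_b=\{b\}\times[q]\times[q]$.

*Columns.* Two independent uniform functions from $[\ell]\times[q]$ to $[q]$ agree on at least $s\ell$ arguments with probability at most

$$\binom{\ell q}{s\ell}q^{-s\ell}\le(e/s)^{s\ell}\le n^{-100}.$$

Hence there are $M$ functions that pairwise agree on fewer than $s\ell$ arguments. Fix their graphs $C_1,\dots,C_M\subseteq\Omega$. Each $C_y$ has $q$ points in every block, and $|C_y\cap C_{y'}|<s\ell$ for $y\ne y'$.

*Rows.* For each $x\in[M]$ independently, form $E_x\subseteq\Omega$ by including each point independently with probability $1/q$. Define

$$w_b(x,y)=|E_x\cap C_y\cap\Omega_b| .$$

*The skeleton.* A *transversal* is a choice of one point from each block, so there are $q^{2\ell}$ transversals. Let $X_i$ and $X_j$ be bridges with $i<j$. Two bridges cannot be adjacent, so $j\ge i+2$. Populate the chain as follows:

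- each of $X_0,\dots,X_{i-1}$ is a copy of the set of rows;
- $X_i$ contains the pairs $(x,\omega)$ in which the transversal $\omega$ lies in $E_x$;
- each of $X_{i+1},\dots,X_{j-1}$ is a copy of the set of transversals;
- $X_j$ contains the pairs $(\omega,y)$ in which $\omega$ lies in $C_y$;
- each of $X_{j+1},\dots,X_k$ is a copy of the set of columns.

The chain references leaving $X_i$ and $X_j$ are the projections, and those between consecutive copies are the natural bijections. Any other class receives one object, and any other reference is chosen arbitrarily. This is possible when (b) holds, since all classes are then nonempty.

Every class has at most $Mq^{2\ell}\le n$ objects. Moreover,

$$S_x=\{y:\ w_b(x,y)\ge1\text{ for all }b\}.$$

We define

$$P_x=\{y\in S_x:\ w_b(x,y)=1\text{ for at least }\ell/2\text{ blocks }b\}.$$

*Property (a).* Fix a row $x$ and a set $T$ of $s$ columns. We claim that

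$$\Pr[T\subseteq P_x]\le e^{-s\ell/50}. \tag{3}$$

Call a point *shared* if it lies in $C_y$ for at least two columns $y\in T$. Let $r_{y,b}$ be the number of shared points in $C_y\cap\Omega_b$. For each $y\in T$ we have $\sum_b r_{y,b}\le(s-1)s\ell$.

Condition on which shared points belong to $E_x$. The $s\ell$ variables $w_b(x,y)$, for $y\in T$ and $b\in[\ell]$, now depend on disjoint sets of points and are therefore independent. Each is a nonnegative integer constant plus a binomial variable with parameters $q-r_{y,b}$ and $1/q$.

Write $\rho=1-1/q$ and $r=r_{y,b}$. If $r<q$, this binomial variable takes each of the values 0 and 1 with probability at most $\rho^{q-r-1}$. Consecutive nonnegative powers of $\rho$ differ by at most $1/q$, and $\rho^q\le1/e$. So the conditional probability that $w_b(x,y)=1$ is at most

$$\frac1e+\frac{r_{y,b}+1}{q}.$$

This bound also holds, trivially, when $r=q$. The conditional expected number of pairs $(y,b)$ with $w_b(x,y)=1$ is thus at most

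$$s\ell\Big(\frac1e+\frac{s^2}{q}\Big)<0.4\,s\ell .$$

The event $T\subseteq P_x$ requires at least $0.5\,s\ell$ such pairs, so Hoeffding's inequality proves (3).

For a fixed set $K$ of at most $h$ columns, it follows that

$$\Pr\big[|P_x\cap K|\ge s\big]\le h^se^{-s\ell/50}\le e^{-s\ell/100}\le n^{-2},$$

where we used $h^s\le e^{4s^2}$ and $\ell\ge400s$. There are at most $n^h$ nonempty choices of $K$, and at most $n^{2h}$ choices of $2h$ distinct rows. By independence of the rows, (a) fails with probability at most $n^{h}n^{2h}n^{-4h}=n^{-h}$.

*Property (b).* Fix $x$ and $y$. The variables $w_b(x,y)$ are independent binomials with parameters $q$ and $1/q$. Hence

$$\Pr[y\in S_x]=(1-\rho^q)^\ell\ge2^{-\ell}.$$

Given $y\in S_x$, they remain independent, and each equals 1 with probability

$$\frac{\rho^{q-1}}{1-\rho^q}>0.58,$$

because $\rho^q\ge(1-1/q)/e>0.3676$. Hoeffding's inequality gives

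$$\Pr[y\notin P_x\mid y\in S_x]\le e^{-\ell/80}\le n^{-5/(2s)}\le\eta/2 .$$

Let $\Phi$ be the sum in (b). Since $\eta\ge e^{-\ell/100}$, we obtain

$$\mathbb E\,\Phi\ge2^{-\ell}\,\frac{\eta}{2}\,M^2\ge2e^{-\ell}M^2 .$$

As $\Phi\le M^2$ always, (b) holds with probability at least $e^{-\ell}$. By (2), this exceeds $n^{-h}$. Some choice of the rows therefore satisfies both (a) and (b).

*Deterministic construction.* The argument uses only pairwise independence among columns and $2h$-wise independence among rows. Since $q$ is a power of two, a column is determined by $\ell q\log_2q$ uniform bits, and a row by $\ell q^2\log_2q$ uniform bits. For fixed $s$, both lengths are $O(\log n)$ and at least $\log_2n$.

In each case, identify the bit strings with the elements of a finite field. The values at $M$ distinct points of a random polynomial of degree less than $2h$ have the required independence, and there are only polynomially many such polynomials. Enumerate them to find suitable columns. Then enumerate the choices of rows, keep those satisfying (a), and take one maximizing $\Phi$. Since $h$ is constant, all checks take polynomial time. □

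### 5.3 Applications

**Theorem 3** *There are absolute constants $s_0$ and $c$ with the following property. Consider a chain with at least two bridges, and integers $n,s$ with $s_0\le s\le\sqrt{(\ln n)/2}$. There is a skeleton of size at most $n$ on which every monotone circuit detecting $n^{-2/s}$-landslides has at least*

$$n^{\,2-c(\ln s)/s}$$

*gates. For fixed $s$, the skeleton is constructible in deterministic polynomial time.*

*Proof* Take the skeleton of Lemma 2 and a circuit with $L$ gates that detects $\eta$-landslides on it. Assign kernels by Lemma 1. For each row $x$, define

$$H_x=\bigcup\{K_g:\ |P_x\cap K_g|\ge s\},\qquad Z_x=P_x\setminus(H_x\cup K_{f_x}).$$

Inputs contribute nothing to $H_x$, as their kernels are singletons. By (a), each gate contributes its kernel to fewer than $2h$ rows. Therefore

$$\sum_x|H_x|\le2h^2L. \tag{4}$$

The set $Z_x$ is thin. Indeed, it avoids every kernel that has at least $s$ elements in $P_x$, and it has fewer than $s$ elements in every other kernel. It also avoids $K_{f_x}$. Applying (1) with $U=V=Z_x$ gives

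$$f_x(Z_x)\le f_x(\overline{Z_x}). \tag{5}$$

Suppose that $S_x\ne\varnothing$ and $|S_x\setminus Z_x|\le\eta|S_x|$. Then $Z_x$ contains at least a share $1-\eta$ of $S_x$, and $\overline{Z_x}$ contains at most a share $\eta$. The circuit must distinguish them, contradicting (5). So every row, including any with $S_x=\varnothing$, satisfies

$$\eta|S_x|\le|S_x\setminus Z_x|\le|S_x\setminus P_x|+|H_x|+h .$$

Summing over the rows and using (b) and (4), we get

$$e^{-\ell}M^2\le2h^2L+hM .$$

By (2), $hM\le e^{-\ell}M^2/2$. Using also $M\ge n/(2q^{2\ell})$, we conclude that

$$L\ \ge\ \frac{e^{-\ell}M^2}{4h^2}\ \ge\ e^{-3\ell}M^2\ \ge\ n^2q^{-5\ell}\ \ge\ n^{\,2-3015(\ln s)/s}. \qquad\square$$

Together with Theorem 1, this settles the exponent for every network $N_\tau$.

**Theorem 4** *Let $\tau$ be a term over a binary attribute, with one of the five aggregators of Sect. 3.1. If $\tau$ is tame, then $\mathrm{cost}_\tau(n)=O(n)$. Otherwise,*

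$$n^2\big/2^{O(\sqrt{\log n}\,\log\log n)}\ \le\ \mathrm{cost}_\tau(n)\ \le\ n^2 .$$

*Proof* Only the lower bound remains. A term that is not tame is a majority vote over a chain with at least two bridges, and a circuit optimizing $N_\tau$ detects landslides. Apply Theorem 3 with $s=\lfloor\sqrt{(\ln n)/2}\rfloor$. □

Keeping $s$ constant shows that even very rough counts are expensive.

**Corollary 1** *Fix a chain with at least two bridges. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, one can construct in polynomial time a skeleton of size at most $n$ with the following property. A monotone circuit needs at least $n^{2-\varepsilon}$ gates to detect $n^{-\delta}$-landslides, and also to satisfy*

$$|U\cap S_o|\le f_o(U)\le n^{\delta}\,|U\cap S_o|\qquad\text{for all }o\text{ and }U .$$

*Proof* Choose $s\ge s_0$ with $c(\ln s)/s\le\varepsilon$, and let $\delta=1/s$ and $\eta=n^{-2\delta}$. A circuit of the first kind detects $\eta$-landslides. So does a circuit of the second kind, since $n^\delta\eta<1-\eta$ for large $n$. Apply Theorem 3. □

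On these same skeletons, deciding for every $o$ whether $U\cap S_o$ is nonempty takes $O(n)$ gates, by Theorem 1. Counting the *paths* from each $o$ into $U$ also takes $O(n)$ gates, by replacing maxima with sums. The cost comes from having to count and to ignore duplicates at the same time.

## 6 Related work

### 6.1 Preferences and aggregation

The forward sweep and the ordering argument are due to Boutilier et al. (2004). The relational model and its quadratic algorithms are due to Koriche (2012). Theorem 1 uses the familiar propagation technique for acyclic joins (Yannakakis 1981). Wang and Hu (2026) give dichotomies for aggregate queries under updates, based on complexity conjectures.

For unrestricted algorithms that receive the skeleton as input, conditional hardness follows from the orthogonal vectors reduction of Williams (2005), as used by Find et al. (2016) for counting. That approach assumes the strong exponential time hypothesis and charges for preprocessing. Our bound needs no hypothesis and makes preprocessing free, but it restricts evaluation to monotone operations.

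Randomization changes the approximate problem. Cohen (1997) estimates the sizes of all reachability sets in nearly linear time. In our setting, sampling $O(\log n)$ members of each $S_o$ gives $O(n\log n)$ gates that, on any fixed input, report all landslides correctly with high probability. Theorem 3 shows that correctness on all inputs can cost a further factor $n^{1-o(1)}$.

### 6.2 Monotone circuits

The closest work is that of Find et al. (2016). They construct matrices with OR-circuits of size $O(n)$ whose addition circuits need size $\Omega(n^{3/2}/\log^2n)$, and they conjecture a gap of $n^{1-o(1)}$. Jukna and Sergeev (2013) survey such questions. Addition circuits are a special case of our model, so Corollary 1 implies a gap of that order. A lower bound for additions, however, does not by itself say anything about majorities, which a circuit might obtain without computing any count.

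The classical nearly quadratic bounds for Boolean sums require matrices without large all-one submatrices (Mehlhorn 1979; Pippenger 1980). They cannot apply here, because our Boolean sums have linear circuits. From these proofs we borrow the idea of charging each gate to few outputs.

Lemma 1 belongs to the approximation method of Razborov (1985). Lower bounds for real gates were developed by Pudlák (1997), Haken and Cook (1999) and Jukna (1999), whose criterion is closest to our lemma. Bounding a kernel through set pairs follows Tuza (1985). Our argument builds one system of kernels for all outputs, and then adapts a pair of inputs to each output.

In Lemma 2, conditioning on the overlaps of a design follows Nisan and Wigderson (1994). The contrast between pairs with one witness and pairs with several appears in lower bounds on nonnegative rank, notably in Göös et al. (2018).

## 7 Conclusions

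The two quadratic reasoning algorithms for acyclic RCP-nets behave differently. Ranking can always be made linear in the number of objects. Optimization can be made linear for tame terms. Every other term over a binary attribute gives a one-rule network whose monotone circuits have worst-case size $n^{2-o(1)}$. The lower bound is asymptotic, and our constants make no claim about databases of practical size. Two questions remain open.

**Randomized circuits** Our hard inputs depend on the circuit. Sampling handles landslides but not close votes. We do not know whether exact optimization requires nearly quadratic size when a monotone circuit is drawn at random and may err with small probability.

**Nonmonotone operations** With unrestricted real gates, one change of sign trivializes the model, by an idea of Rosenbloom (1997). The number $u=\sum_{j\in U}2^j$ determines $U$, and the pairs $(u,-u)$ are pairwise incomparable, so each output then needs only one monotone gate. An extension must therefore restrict the gates. Circuits with addition, subtraction and final thresholds are a natural next case.
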